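\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\usepackage[boxed]{algorithm2e}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tr}{^{\top}}
\newcommand{\fopt}{f^{\ast}}
\newcommand{\lo}{\lambda^{\circ}}
\newcommand{\uo}{u^{\circ}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Low}{Low}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Optimal Convergence Times for Time-Average Stochastic Optimization without Unique Lagrange Multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
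\maketitle

\begin{abstract}
In time-average stochastic optimization, a controller picks one vector per slot from a random, possibly non-convex set, so that the average of its picks solves a convex program. Assuming a unique Lagrange multiplier vector, Supittayapornpong and Neely obtained convergence times $O(1/\epsilon)$ for locally-polyhedral dual functions and $O(1/\epsilon^{1.5})$ for locally-non-polyhedral ones. This paper gives an algorithm that needs neither uniqueness nor knowledge of the statistics. When the functions are evaluated at the expected time average, the two times fall to $O(\log^4(1/\epsilon))$ and $O(1/\epsilon)$. When they are evaluated at the realized time average and are smooth, the times are $O(\epsilon^{-1/2}\log^2(1/\epsilon))$ and $O(1/\epsilon)$. Matching lower bounds determine the optimal exponent for every order of dual growth and every H\"older order of smoothness. For non-smooth functions of the realized average, the earlier exponents are shown to be optimal, and uniqueness can be weakened but not removed.
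\end{abstract}

\section{Introduction}
A network controller often chooses among discrete actions, from a menu that changes at random, while it is judged by long-run averages. Opportunistic scheduling and power allocation are standard examples \cite{SNO}. This paper asks how long such a controller must run before its averages are nearly optimal.

The model is that of Supittayapornpong and Neely \cite{SN}. States $\omega(0),\omega(1),\dotsc$ are i.i.d.\ on a finite or countable set $\Omega$, with unknown probabilities $\pi_\omega$. After seeing $\omega(t)$, the controller picks $x(t)$ from a nonempty compact set $\set{X}_{\omega(t)}\subset\R^I$, which need not be convex. Write
\[
\bar x(t_0,T)\triangleq\frac1T\sum_{t=t_0}^{t_0+T-1}x(t).
\]
The aim is to minimize a convex function $f$ of the limiting expected average, subject to convex constraints $g_j\le0$ for $j\in\{1,\dotsc,J\}$. The optimal cost is \cite{SNO,SN}
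\begin{equation}\label{eq:static}
\fopt\triangleq\min\{f(x): g(x)\le0,\ x\in\overline{\set X}\},\qquad
\overline{\set X}\triangleq\sum_{\omega}\pi_\omega\conv\set X_\omega .
\end{equation}

The accuracy of $\bar x=\bar x(t_0,T)$ can be measured in two ways:
\begin{align}
\text{mean criterion:}&& f(\E\bar x)&\le\fopt+\epsilon,& g_j(\E\bar x)&\le\epsilon\quad\text{for all }j,\label{eq:mean}\\
\text{realized criterion:}&& \E f(\bar x)&\le\fopt+\epsilon,& \E g_j(\bar x)&\le\epsilon\quad\text{for all }j.\label{eq:real}
\end{align}
The problem in \cite{SN} is posed in terms of \eqref{eq:mean}. Its theorems bound \eqref{eq:real}, which implies \eqref{eq:mean} by Jensen's inequality. A policy, which may depend on $\epsilon$, has \emph{convergence time} $\tau$ under a criterion if the criterion holds for all $t_0\ge\tau$ and all $T\ge\tau$. Thus the positive integer $\tau$ covers both the transient and the averaging period, and the policy is not told which window will be inspected.

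The drift-plus-penalty algorithm converges in time $O(1/\epsilon^2)$ in general \cite{NeelyConv}. Building on \cite{HuangNeely}, the work \cite{SN} lowers both the expected transient and the averaging period when the multiplier vector is unique. Its bound is $O(1/\epsilon)$ if the dual function falls off linearly from its maximum, and $O(1/\epsilon^{1.5})$ if it falls off quadratically. It also suggests, from simulations, that uniqueness may be unnecessary. A time of $O(\log(1/\epsilon)/\epsilon)$ is known for a single queue \cite{NeelyEnergy} and for smooth objectives without constraints \cite{NeelyFW}. In the latter case it is optimal for averages that start at slot $0$ \cite{NeelyConverse}. For smooth objectives with linear constraints, and no growth assumption, the bound of \cite{WeiNeely} is $O(1/\epsilon^2)$.

Online resource allocation treats a related problem in which one horizon $T$ is announced and constraints are imposed on sample paths. Regret of logarithmic or nearly logarithmic order is attainable under non-degeneracy conditions \cite{LiYe,Bray,Ma,Lyu}. With a unique multiplier and dual growth of order $\gamma$, the method of \cite{Gao} has regret $O(T^{(\gamma-1)/(2\gamma-1)}\log T)$. Results that allow degeneracy, such as \cite{VeraBanerjee,Zhang}, compare with the hindsight optimum, because the cumulative gap between that optimum and the static one can be of order $\sqrt T$ \cite{VeraBanerjee}. They therefore do not give fast convergence to $\fopt$.

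This paper assumes only that the dual function has growth of order $\gamma\ge1$ around its \emph{set} of maximizers. Let $q=\gamma/(\gamma-1)$, and let $p\in[1,2]$ be the order of smoothness of $f$ and $g$. Here $p=1$ means Lipschitz and $p=2$ means Lipschitz gradients. For $\gamma>1$ the optimal convergence times are shown to be
\begin{equation}\label{eq:rates}
\Theta\big(\epsilon^{-2/q}\big)\ \text{ under \eqref{eq:mean}},\qquad
\Theta\big(\epsilon^{-1/q-\max\{1/q,\,1/p\}}\big)\ \text{ under \eqref{eq:real}}.
\end{equation}
For $\gamma=1$ the same holds with $1/q=0$, up to powers of $\log(1/\epsilon)$. The upper bounds hold for each problem, with constants that depend on it. The lower bounds are worst-case. One extra condition is needed, only for \eqref{eq:real} with $p=1$. It is called \emph{regularity} and is weaker than uniqueness. Without it the convergence time can be $\Omega(1/\epsilon^2)$. Table \ref{tab:rates} lists the two cases studied in \cite{SN}.

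\begin{table}[h]
\centering
\caption{Orders of convergence time. Only the first row assumes a unique multiplier.}\label{tab:rates}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
 & locally-polyhedral ($\gamma=1$) & locally-non-polyhedral ($\gamma=2$)\\\hline
\cite{SN}, either criterion, any $p$ & $\epsilon^{-1}$ & $\epsilon^{-3/2}$\\\hline
Mean criterion, any $p$ & $\log^4(1/\epsilon)$ & $\epsilon^{-1}$\\
Realized criterion, $p=2$ & $\epsilon^{-1/2}\log^2(1/\epsilon)$ & $\epsilon^{-1}$\\
Realized criterion, $p=1$, regular & $\epsilon^{-1}\log^2(1/\epsilon)$ & $\epsilon^{-3/2}$
\end{tabular}
\end{table}

Several ingredients have precedents. Centering virtual queues at an empirical multiplier is from \cite{HuangLiuHao}, and fitting the step size to the learning error appears in \cite{Gao}. Adjusting a target to repay past errors underlies re-solving methods \cite{LiYe,Ma}. Replaying a random iterate is online-to-batch conversion \cite{CCG}, and cancelling bias with a weighted telescoping sum is in the spirit of \cite{RheeGlynn}. Two steps are specific to this paper. The first is a calibration that makes the bias of the controlled constraints smaller than every power of the sample size. The second is a learned slice of the dual space that replaces the uniqueness assumption.

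Section \ref{sec:alg} gives the assumptions and the algorithm, and Section \ref{sec:behavior} studies its components. Section \ref{sec:upper} derives the convergence times, and Section \ref{sec:lower} proves the lower bounds.

\section{Problem Setting and Algorithm}\label{sec:alg}
Norms are Euclidean. The controller knows $f$, $g=(g_1,\dotsc,g_J)$, and a compact convex set $\set Y$ that contains every $\set X_\omega$.

\begin{assumption}\label{as:basic}
The functions $f$ and $g_j$ are convex and Lipschitz on $\set Y$. Some interior point $\hat x$ of $\overline{\set X}$ has $g_j(\hat x)<0$ for all $j$.
\end{assumption}

For $\lambda=(w,z)\in\R^J_+\times\R^I$, the dual function of \cite{SN} is
\begin{equation}\label{eq:dual}
d(\lambda)\triangleq\sum_\omega\pi_\omega d_\omega(\lambda),\qquad
d_\omega(\lambda)\triangleq\min_{x\in\set X_\omega,\,y\in\set Y}\big[f(y)+w\tr g(y)+z\tr(x-y)\big].
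\end{equation}
The minimax theorem gives $\sup d=\fopt$. If $\overline{\set X}$ contains the ball of radius $r$ about $\hat x$, then $d(w,z)\le f(\hat x)+w\tr g(\hat x)-r\norm z$. Hence the set $\Lambda$ of maximizers, called Lagrange multiplier vectors, is nonempty, compact, and convex.

\begin{assumption}\label{as:growth}
There are $\gamma\ge1$ and $L>0$ such that, for all $\lambda\in\R^J_+\times\R^I$,
\begin{equation}\label{eq:growth}
\fopt-d(\lambda)\ge L\min\{\dist(\lambda,\Lambda)^\gamma,\ \dist(\lambda,\Lambda)\}.
\end{equation}
\end{assumption}

Both assumptions are in force throughout. The locally-polyhedral and locally-non-polyhedral assumptions of \cite{SN} give $\gamma=1$ and $\gamma=2$, with $\Lambda$ a single point.\footnote{In \cite{SN}, $\set Y$ is only required to contain $\overline{\set X}$, although the Lipschitz bounds are applied at realized averages. Enlarging $\set Y$ cannot raise $d$ and keeps its maximum at $\fopt$, so it preserves \eqref{eq:growth} when the multiplier is unique.} Every polyhedral $d$ satisfies \eqref{eq:growth} with $\gamma=1$, by Hoffman's bound \cite{Hoffman}.

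Every problem is said to have \emph{smoothness} $p=1$. It has smoothness $p\in(1,2]$ if $f$ and all $g_j$ are convex with $(p-1)$-H\"older gradients on an open convex set containing $\set Y$, and $\overline{\set X}$ lies in the interior of $\set Y$. A problem is \emph{regular} if no two distinct points of $\Lambda$ have the same $w$.

\begin{lemma}\label{lem:regular}
A problem with a unique multiplier vector, or with smoothness $p>1$, is regular.
\end{lemma}
\begin{IEEEproof}
The first case is immediate. In the second, let $x^\ast$ solve \eqref{eq:static} and let $(w,z)\in\Lambda$. Then $\fopt=d(w,z)\le f(x^\ast)+w\tr g(x^\ast)\le\fopt$, so $x^\ast$ minimizes $f(y)+w\tr g(y)-z\tr y$ over $\set Y$. Since $x^\ast$ is interior to $\set Y$, it follows that $z=\nabla f(x^\ast)+\sum_jw_j\nabla g_j(x^\ast)$.
\end{IEEEproof}

\subsection{Auxiliary formulation with equality constraints}
Put $m=I+J$ and $G_0=1+\max_j\max_{\set Y}|g_j|$. An \emph{auxiliary decision} in state $\omega$ is a triple $(x,y,v)$ with $x\in\set X_\omega$, $y\in\set Y$, and $g_j(y)\le v_j\le G_0$ for all $j$. Its cost is $f(y)$ and its constraint vector is
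\[
h\triangleq(v,\,x-y)\in\R^m .
\]
The auxiliary problem is to minimize the average cost while $h$ averages to zero. Let $G=1+\sup\norm h$. For any $\lambda\in\R^m$, define $d_\omega(\lambda)$ as the minimum of $f(y)+\lambda\tr h$ over auxiliary decisions. This function is concave and $G$-Lipschitz, and it agrees with \eqref{eq:dual} when $w\ge0$.

\begin{lemma}\label{lem:extend}
After $L$ is reduced to $2^{-\gamma}\min\{L,1\}$, inequality \eqref{eq:growth} holds on all of $\R^m$.
\end{lemma}
\begin{IEEEproof}
Let $w^+$ and $w^-$ be the positive and negative parts of $w$, and put $\lambda^+=(w^+,z)$. Minimizing over $v$ gives $d(\lambda)=d(\lambda^+)-G_0\sum_jw_j^-$. With $\phi(s)=\min\{s^\gamma,s\}$, this yields $\fopt-d(\lambda)\ge L\phi(\dist(\lambda^+,\Lambda))+\phi(\norm{w^-})$. Now use $\dist(\lambda,\Lambda)\le\dist(\lambda^+,\Lambda)+\norm{w^-}$ and $\phi(s+s')\le2^\gamma[\phi(s)+\phi(s')]$.
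\end{IEEEproof}

Fix a measurable choice of the minimizer in $d_\omega(\lambda)$, and call it the \emph{greedy decision} at $\lambda$. Let $c(\lambda)$ and $H(\lambda)$ be its expected cost and expected constraint vector under $\pi$. Then, for all $\lambda$ and $\lambda'$,
\begin{equation}\label{eq:super}
d(\lambda)=c(\lambda)+\lambda\tr H(\lambda),\qquad d(\lambda')\le d(\lambda)+(\lambda'-\lambda)\tr H(\lambda).
\end{equation}
For a distribution $\mu$ on $\R^m$, write $H(\mu)=\int H\,d\mu$, and likewise for other functions of $\lambda$. The \emph{empirical dual function} of a batch of states is the average of $d_\omega$ over the batch.

\subsection{Calibrated replay algorithm}
The algorithm has one parameter, a frame length $n$. Frame $b$ consists of slots $bn,\dotsc,(b+1)n-1$. Let $\clip(e)$ equal $e$ if $\norm e\le n^{-1/8}$ and $0$ otherwise. For a symmetric matrix $A$, let $\Low(A)$ be the orthogonal projector onto the span of the eigenvectors with eigenvalue at most $1/\log n$. Three procedures are used.

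\emph{1) Slice.} Let $\hat d$ be the empirical dual function of frame $0$, and set
\[
\hat\Lambda=\Big\{\lambda:\ \norm\lambda\le n,\ \ \hat d(\lambda)\ge\max_{\norm{\lambda'}\le n}\hat d(\lambda')-n^{-1/4}\Big\}.
\]
Let $a$ and $\Sigma$ be the mean and covariance of the projection of a standard Gaussian vector onto $\hat\Lambda$. With subscripts $ww$ and $zz$ denoting diagonal blocks, define
\[
R=\Low(\Sigma),\qquad P=\diag\big(\Low(\Sigma_{ww}),\ \Id-\Low(R_{zz})\big).
\]
Let $\set N$ be the range of the projector $P$. The \emph{slice} is $\set A=a+\set N$. Let $\set J_0=\{j\le J:a_j\le1/\log n\}$. The vector $\uo\in\R^m$ has entries $-n^{-1/2}$ on $\set J_0$ and $0$ elsewhere.

The slice is meant to cross $\Lambda$ at one relative interior point. Only $Ph$ will be controlled, and the rest of $h$ will turn out to have nearly zero mean. The shift $\uo$ tightens the constraints whose multipliers vanish.

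\emph{2) Stage$(u,k)$.} The inputs are a target $u\in\set N$ and three disjoint batches of $k$ stored states. For $s=1,2$, let $\hat d_s$ be the empirical dual function of batch $s$. Let $\lambda^s$ be the least-norm maximizer of $\hat d_s(\lambda)-u\tr\lambda$ over $\set A_1\triangleq\{\lambda\in\set A:\norm{\lambda-a}\le1\}$. Set
\[
\eta=\big(\norm{\lambda^1-\lambda^2}+2^{-k}\big)/\sqrt k,\qquad Q_0=0 .
\]
For $i=0,\dotsc,k-1$, compute
\begin{equation}\label{eq:queue}
\lambda_i=\lambda^1+\eta Q_i,\qquad Q_{i+1}=Q_i+Ph_i-u,
\end{equation}
where $h_i$ is the constraint vector of the greedy decision at $\lambda_i$ in state number $i$ of the third batch. The outputs are the list $\lambda_0,\dotsc,\lambda_{k-1}$ and the \emph{residual} $e=Q_k/k$. This is a simulated drift-plus-penalty run with $V=1/\eta$.

\emph{3) Calibrate$(u)$.} The inputs are a target $u\in\set N$ and $n$ stored states. Let $S=\lfloor n^{1/4}\rfloor$, and for $\ell=1,\dotsc,S$ put
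\[
k_\ell=\lfloor n/(6\ell^2)\rfloor,\qquad\alpha_\ell=2^{-\ell}/(1-2^{-S}).
\]
Since $3\sum_\ell k_\ell\le n$, each $\ell$ can be given its own three batches. Run Stage$(u^{(\ell)},k_\ell)$ for $\ell=1,\dotsc,S$, with
\[
u^{(1)}=u,\qquad u^{(\ell+1)}=u-2\clip(e_\ell),
\]
where $e_\ell$ is the residual of stage $\ell$. The output is the distribution $\mu$ that picks stage $\ell$ with probability $\alpha_\ell$ and then a uniform entry of its list. Each stage has half the weight of its predecessor and repays twice its residual.

\begin{algorithm}[h]
\DontPrintSemicolon
Act arbitrarily in frames $0$ and $1$. Run Slice on frame $0$. Set $\xi_0=\xi_1=0$.\;
\For{$b=2,3,\dotsc$}{
$u_b=P\uo-\clip(\xi_{b-2})$\;
$\mu_b=\text{Calibrate}(u_b)$, using the states of frame $b-1$\;
\For{each slot $t$ of frame $b$}{
Draw $\lambda(t)$ from $\mu_b$ independently, and observe $\omega(t)$\;
Take the greedy decision $(x(t),y(t),v(t))$ at $\lambda(t)$, with constraint vector $h(t)$\;}
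$\xi_b=\frac1n\sum_{t\in\text{frame }b}Ph(t)-u_b$\;}
\caption{Calibrated replay.}\label{alg:main}
\end{algorithm}

Algorithm \ref{alg:main} always has $x(t)\in\set X_{\omega(t)}$. It repays the error $\xi_b$ two frames later, so that each target is independent of the states used to calibrate it.

\section{Behaviors of Calibrated Replay}\label{sec:behavior}
The letters $K$ and $\kappa$ denote positive constants that may change from line to line. They depend on the problem, but not on $n$, $k$, the targets, or time. The parameter $n$ is assumed to exceed such a constant. Two abbreviations are used:
\[
\nu_n\ \text{ stands for }\ K\exp(-\kappa n^{1/4}),\qquad
\psi_n\ \text{ stands for }\ \begin{cases}Kn^{-q/2}&\text{if }\gamma>1,\\ \nu_n&\text{if }\gamma=1.\end{cases}
\]

\subsection{Concentration of the empirical dual function}
A random vector $X$ has \emph{scale} $\sigma$ if $\Prb[\norm X>s\sigma]\le K\exp(-\kappa s^2)$ for all $s\ge0$. In that case $\norm X_{L^r}\triangleq(\E\norm X^r)^{1/r}\le K\sigma$ for each fixed $r$. If a martingale starts at zero and has increments bounded by constants $b_i$, its maximal norm has scale $(\sum_ib_i^2)^{1/2}$. This follows from the Azuma--Hoeffding maximal inequality in each coordinate.

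\begin{lemma}\label{lem:conc}
Let $\hat d$ be the empirical dual function of $k$ i.i.d.\ states. For fixed $\lambda'\in\R^m$, the quantity
\[
\zeta(\hat d,\lambda')\triangleq\sup_{\lambda\ne\lambda'}\frac{|(\hat d-d)(\lambda)-(\hat d-d)(\lambda')|}{\norm{\lambda-\lambda'}}
\]
has scale $k^{-1/2}$, with constants that depend only on $m$ and $G$.
\end{lemma}

This lemma and the next one are proved in the Appendix.

\subsection{Geometry of the slice}
Let $\set D$ be the linear space parallel to the affine hull of $\Lambda$, and let $P_{\set D}$ be its orthogonal projector.

\begin{lemma}\label{lem:slice}
With probability at least $1-\nu_n$, the output of Slice has the following properties.
\begin{enumerate}
\item[(i)] $\set A\cap\Lambda$ is one point $\lo=(w^\circ,z^\circ)$, and $\norm{a-\lo}\le1/2$. Also $\lo+e\in\Lambda$ for all $e\in\set D$ with $\norm e\le\kappa$.
\item[(ii)] For a constant $L_1>0$, $\fopt-d(\lambda)\ge L_1\norm{\lambda-\lo}^\gamma$ on $\set A_1$.
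\item[(iii)] $\norm e\le K(\norm{Pe}+\norm{P_{\set D}e})$ for all $e\in\R^m$.
\item[(iv)] If $j\in\set J_0$, then $w_j=0$ throughout $\Lambda$. If $j\notin\set J_0$, then $w_j^\circ\ge\kappa$.
\item[(v)] If the problem is regular, then $P_{zz}=\Id$.
\end{enumerate}
\end{lemma}

In the rest of this section, all probabilities are conditional on a realization of frame $0$ with these properties. Define the \emph{Lagrangian gap}
\[
\Delta(\lambda)\triangleq c(\lambda)+(\lo)\tr H(\lambda)-\fopt .
\]
By \eqref{eq:super} and $d\le\fopt$,
\begin{equation}\label{eq:gap}
0\le\Delta(\lambda)\le(\lo-\lambda)\tr PH(\lambda)\qquad\text{for }\lambda\in\set A .
\end{equation}

\subsection{A single stage}
\begin{lemma}\label{lem:stage}
There is a constant $\bar u\in(0,1]$ such that the following holds for every fixed $u\in\set N$ with $\norm u\le\bar u$. The residual of Stage$(u,k)$ has scale $k^{-1/2}$, and
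\[
\frac1k\sum_{i=0}^{k-1}\E\Delta(\lambda_i)\le
\begin{cases}K(\norm u+k^{-1/2})^q&\text{if }\gamma>1,\\ K\exp(-\kappa k)&\text{if }\gamma=1.\end{cases}
\]
\end{lemma}
\begin{IEEEproof}
Choose $\bar u\le1$ with $2\bar u<2^{1-\gamma}L_1$. Let
\[
\zeta=\max\{\zeta(\hat d_1,\lo),\ \zeta(\hat d_2,\lo),\ \zeta(\hat d_1,\lambda^2)\}.
\]
Since $\lambda^2$ is independent of the first batch, Lemma \ref{lem:conc} shows that $\zeta$ has scale $k^{-1/2}$.

\emph{Accuracy of the center.} Comparing $\lambda^s$ with $\lo\in\set A_1$ in the maximization that defines it gives
\begin{equation}\label{eq:erm}
L_1\norm{\lambda^s-\lo}^\gamma\le\fopt-d(\lambda^s)\le(\norm u+\zeta)\norm{\lambda^s-\lo},\qquad s=1,2.
\end{equation}
Put $\rho=\norm{\lambda^1-\lo}+\norm{\lambda^2-\lo}+2^{-k}$, so that $\rho\le4$ and $\eta\le\rho/\sqrt k$. If $\gamma>1$, then \eqref{eq:erm} gives $\norm{\lambda^s-\lo}\le[(\norm u+\zeta)/L_1]^{q-1}$. If $\gamma=1$, it forces $\lambda^s=\lo$ whenever $\zeta\le\bar u$. Hence
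\begin{equation}\label{eq:rho}
\norm\rho_{L^2}\le K(\norm u+k^{-1/2})^{q-1}\ \text{ if }\gamma>1,\qquad
\norm\rho_{L^2}\le K\exp(-\kappa k)\ \text{ if }\gamma=1.
\end{equation}

\emph{Size of the queue.} Suppose that $\zeta\le\bar u$. Then \eqref{eq:erm} gives $\norm{\lambda^1-\lo}<1/2$, so $\lambda^1$ is relatively interior to $\set A_1$. By concavity, it maximizes $\hat d_1(\lambda)-u\tr\lambda$ over all of $\set A$. Write $d^u(\lambda)=d(\lambda)-u\tr\lambda$. Each $Q_i$ lies in $\set N$, so $\lambda_i\in\set A$. Using \eqref{eq:super}, then this optimality, and then the definition of $\zeta(\hat d_1,\lambda^2)$,
\begin{align*}
\eta Q_i\tr(PH(\lambda_i)-u)&\le d^u(\lambda_i)-d^u(\lambda^1)
\le(\hat d_1-d)(\lambda^1)-(\hat d_1-d)(\lambda_i)\\
&\le\zeta\big(\norm{\lambda^1-\lambda^2}+\norm{\lambda_i-\lambda^2}\big)
\le\zeta\eta\big(\norm{Q_i}+2\sqrt k\big).
\end{align*}
The Lyapunov function $\Phi(Q)=(\norm Q^2+k)^{1/2}$ has gradient $Q/\Phi(Q)$ and Hessian at most $k^{-1/2}\Id$. Also $\norm{Q_{i+1}-Q_i}\le G$. Therefore
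\[
\Phi(Q_{i+1})-\Phi(Q_i)\le3\zeta+\frac{G^2}{2\sqrt k}+M_{i+1}-M_i,\qquad
M_i\triangleq\sum_{l<i}\frac{Q_l\tr P(h_l-H(\lambda_l))}{\Phi(Q_l)} .
\]
If instead $\zeta>\bar u$, then $\norm{Q_i}\le Gk\le Gk\zeta/\bar u$. In both cases,
\[
Q^\ast\triangleq\max_{i\le k}\norm{Q_i}\le K(\sqrt k+k\zeta)+\max_{i\le k}|M_i| .
\]
The process $M_i$ is a martingale with increments at most $2G$. So $Q^\ast$ has scale $\sqrt k$, which proves the first claim.

\emph{Lagrangian gap.} Substitute $Ph_i=u+Q_{i+1}-Q_i$ and $\lambda_i=\lambda^1+\eta Q_i$. Since
\[
2\sum_iQ_i\tr(Q_{i+1}-Q_i)=\norm{Q_k}^2-\sum_i\norm{Q_{i+1}-Q_i}^2\ge-kG^2,
\]
this gives
\[
\frac1k\sum_i(\lo-\lambda_i)\tr Ph_i\le\norm u(\rho+\eta Q^\ast)+\frac{\rho Q^\ast}k+\frac{\eta G^2}2
\le K\rho\,(\norm u+k^{-1/2})\Big(1+\frac{Q^\ast}{\sqrt k}\Big).
\]
By \eqref{eq:gap}, the expectation of the left side is at least $k^{-1}\sum_i\E\Delta(\lambda_i)$. The Cauchy--Schwarz inequality and \eqref{eq:rho} finish the proof.
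\end{IEEEproof}

\subsection{Cancellation of bias}
A single stage may miss its target by about $k^{-1/2}$, even on average. The next lemma shows that calibration removes almost all of this bias without changing the order of the gap.

\begin{lemma}\label{lem:cal}
Fix $u\in\set N$ with $\norm u\le2n^{-1/8}$. The output $\mu$ of Calibrate$(u)$ satisfies
\[
PH(\mu)=u+\chi+r,
\]
where $\chi$ has mean zero and scale $n^{-1/2}$, $\norm r\le G$, and $\E\norm r\le\nu_n$. Moreover $\E\Delta(\mu)\le K\norm u^q+\psi_n$, with the first term absent if $\gamma=1$.
\end{lemma}
\begin{IEEEproof}
Each target $u^{(\ell)}$ has norm at most $4n^{-1/8}\le\bar u$ and depends only on earlier stages. So Lemma \ref{lem:stage} applies to each stage, conditionally on the earlier ones. Let $\lambda_{\ell,i}$ and $h_{\ell,i}$ be the iterates of stage $\ell$. From \eqref{eq:queue}, $\sum_\ell\alpha_\ell=1$, and $2\alpha_{\ell+1}=\alpha_\ell$,
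\[
\sum_\ell\frac{\alpha_\ell}{k_\ell}\sum_iPh_{\ell,i}=\sum_\ell\alpha_\ell(u^{(\ell)}+e_\ell)=u+r,\qquad
r\triangleq\alpha_Se_S+\sum_{\ell<S}\alpha_\ell\,[e_\ell-\clip(e_\ell)] .
\]
Here $\norm{e_\ell}\le G$ and $\alpha_S\le\nu_n$. Because $k_\ell\ge\lfloor\sqrt n/6\rfloor$,
\[
\Prb[\norm{e_\ell}>n^{-1/8}]\le K\exp(-\kappa k_\ell n^{-1/4})\le\nu_n .
\]
This proves the bounds on $r$. The remaining term is
\[
\chi=\sum_\ell\frac{\alpha_\ell}{k_\ell}\sum_iP\,[H(\lambda_{\ell,i})-h_{\ell,i}] .
\]
It is a sum of martingale differences bounded by $2G\alpha_\ell/k_\ell$. Since $\sum_\ell\alpha_\ell^2/k_\ell\le K/n$, it has mean zero and scale $n^{-1/2}$.

If $\gamma>1$, then $k_\ell^{-1/2}\le K\ell n^{-1/2}$, and so $\E\norm{u^{(\ell)}}^q\le K(\norm u^q+\ell^qn^{-q/2})$. Lemma \ref{lem:stage} gives
\[
\E\Delta(\mu)\le K\sum_\ell2^{-\ell}(\norm u^q+\ell^qn^{-q/2})\le K\norm u^q+\psi_n .
\]
If $\gamma=1$, it gives $\E\Delta(\mu)\le K\exp(-\kappa\sqrt n)$.
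\end{IEEEproof}

\subsection{Bounds over $T$ slots}
\begin{lemma}\label{lem:window}
Under Algorithm \ref{alg:main}, for all $t\ge2n$, $t_0\ge2n$, and $T\ge1$,
\begin{align}
\E[f(y(t))+(\lo)\tr h(t)]-\fopt&\le\psi_n,\label{eq:w1}\\
\norm{\E h(t)-\uo}&\le\psi_n,\label{eq:w2}\\
\norm{P(\bar h(t_0,T)-\uo)}_{L^2}&\le K\sqrt n/T+\nu_n .\label{eq:w3}
\end{align}
\end{lemma}
\begin{IEEEproof}
The target $u_b$ has norm at most $2n^{-1/8}$ and is determined by frames $0,\dotsc,b-2$. The states of frame $b-1$ are independent of those frames. So Lemma \ref{lem:cal} applies conditionally and gives $PH(\mu_b)=u_b+\chi_b+r_b$. Given all earlier frames, the vectors $h(t)$ of frame $b$ are i.i.d.\ with mean $H(\mu_b)$. Thus
\[
\xi_b-r_b=\chi_b+\frac1n\sum_{t\in\text{frame }b}P[h(t)-H(\mu_b)]
\]
has mean zero and scale $n^{-1/2}$, uniformly in $b$. Together with Markov's inequality for $r_b$, this gives $\Prb[\norm{\xi_b}>n^{-1/8}]\le\nu_n$. Write $\tilde\xi_b=\clip(\xi_b)$. Both $\xi_b$ and $r_b$ have norm at most $G$, so for each fixed $s\ge1$,
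\begin{equation}\label{eq:xi}
\norm{\xi_b-\tilde\xi_b}_{L^2}\le\nu_n,\qquad\norm{\E\tilde\xi_b}\le\nu_n,\qquad\norm{\tilde\xi_b}_{L^s}\le Kn^{-1/2}.
\end{equation}
These bounds also hold for $b=0,1$.

Let $t$ lie in frame $b$. The left side of \eqref{eq:w1} equals $\E\Delta(\mu_b)$. If $\gamma>1$, then \eqref{eq:xi} gives $\E\norm{u_b}^q\le Kn^{-q/2}$. For every $\gamma$, Lemma \ref{lem:cal} now yields \eqref{eq:w1}.

Next, $P(\E h(t)-\uo)=\E r_b-\E\tilde\xi_{b-2}$ has norm at most $\nu_n$. For the uncontrolled directions, let $e\in\set D$ be a unit vector. Both points $\lo\pm\kappa e$ lie in $\Lambda$, so
\[
\E[f(y(t))+(\lo\pm\kappa e)\tr h(t)]\ge d(\lo\pm\kappa e)=\fopt .
\]
Comparison with \eqref{eq:w1} gives $\norm{P_{\set D}\E h(t)}\le\psi_n$. Lemma \ref{lem:slice}(iv) shows that $P_{\set D}\uo=0$. Then Lemma \ref{lem:slice}(iii) proves \eqref{eq:w2}.

For \eqref{eq:w3}, split the window into consecutive full frames and at most two partial frames. A part of frame $b$ with $k\le n$ slots contributes
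\[
k(\chi_b+r_b-\tilde\xi_{b-2})+\sum_tP[h(t)-H(\mu_b)]
\]
to the sum of $P(h(t)-\uo)$. Its $L^2$ norm is at most $K\sqrt n$. A full frame contributes $n(\xi_b-\tilde\xi_{b-2})$. So the full frames $b_1,\dotsc,b_2$ together contribute
\[
n\sum_{b=b_1}^{b_2}(\xi_b-\tilde\xi_b)+n(\tilde\xi_{b_2}+\tilde\xi_{b_2-1}-\tilde\xi_{b_1-1}-\tilde\xi_{b_1-2}).
\]
By \eqref{eq:xi}, the $L^2$ norm of this is at most $T\nu_n+K\sqrt n$. Divide by $T$.
\end{IEEEproof}

\section{Convergence Time in the Steady State}\label{sec:upper}
Expectations in the statements of this section are unconditional.

\subsection{Mean criterion}
\begin{theorem}\label{thm:mean}
Under Assumptions \ref{as:basic} and \ref{as:growth}, Algorithm \ref{alg:main} satisfies, for all $t_0\ge2n$, $T\ge1$, and $j$,
\[
f(\E\bar x(t_0,T))-\fopt\le\psi_n,\qquad g_j(\E\bar x(t_0,T))\le\psi_n .
\]
With a suitable $n$, its convergence time under \eqref{eq:mean} is $O(\epsilon^{-2/q})$ if $\gamma>1$, and $O(\log^4(1/\epsilon))$ if $\gamma=1$.
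\end{theorem}
\begin{IEEEproof}
Condition on a frame $0$ as in Lemma \ref{lem:slice}. Part (iv) gives $(\lo)\tr\uo=0$. Since $g(y(t))\le v(t)$, bounds \eqref{eq:w1} and \eqref{eq:w2} imply, for $t\ge2n$,
\begin{equation}\label{eq:slot}
\E f(y(t))\le\fopt+\psi_n,\qquad\E g_j(y(t))\le\uo_j+\psi_n,\qquad\norm{\E x(t)-\E y(t)}\le\psi_n .
\end{equation}
All these quantities are bounded, and the other realizations of frame $0$ have probability at most $\nu_n$. So \eqref{eq:slot} holds unconditionally with $0$ in place of $\uo_j$. Average over the window, and apply Jensen's inequality and Lipschitz continuity. For the last claim, take $n=\lceil K\epsilon^{-2/q}\rceil$ or $n=\lceil K\log^4(1/\epsilon)\rceil$, and $\tau=2n$.
\end{IEEEproof}

Theorem \ref{thm:mean} holds even for $T=1$. This allows the parameter to be removed and the average to start at slot $0$.

\begin{corollary}\label{cor:anytime}
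One policy, with no parameters, makes $f(\E\bar x(0,T))-\fopt$ and every $g_j(\E\bar x(0,T))$ at most $O(1/T)$ if $\gamma<2$, $O(\log(T)/T)$ if $\gamma=2$, and $O(T^{-q/2})$ if $\gamma>2$.
\end{corollary}
\begin{IEEEproof}
For each $n=2^i\ge64$, follow Algorithm \ref{alg:main} with parameter $n$ on slots $2n,\dotsc,4n-1$. This is possible because it uses only the states, and not the decisions, of its first two frames. The finitely many slots for which $n$ is too small contribute $O(1/T)$. For the others, sum the bounds of Theorem \ref{thm:mean} with $T=1$, and use convexity.
\end{IEEEproof}

\subsection{Realized criterion}
\begin{theorem}\label{thm:real}
Let Assumptions \ref{as:basic} and \ref{as:growth} hold, and let the problem have smoothness $p\in[1,2]$. If $p=1$, assume also that it is regular. There is a constant $K_0$ such that Algorithm \ref{alg:main} satisfies, for all $t_0\ge2n$, $T\ge K_0n$, and $j$,
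\[
\E f(\bar x(t_0,T))-\fopt\le\psi_n+K\Big(\frac{\sqrt n}T\Big)^p,\qquad
\E g_j(\bar x(t_0,T))\le\psi_n+K\Big(\frac{\sqrt n}T\Big)^p .
\]
With a suitable $n$, its convergence time under \eqref{eq:real} is $O(\epsilon^{-1/q-\max\{1/q,1/p\}})$ if $\gamma>1$, and $O(\epsilon^{-1/p}\log^2(1/\epsilon))$ if $\gamma=1$.
\end{theorem}
\begin{IEEEproof}
As before, it suffices to condition on a frame $0$ as in Lemma \ref{lem:slice}. Let $\bar x$ and $\bar y$ be the window averages, and put $e=\bar x-\bar y$. The problem is regular by hypothesis or by Lemma \ref{lem:regular}. By Lemma \ref{lem:slice}(v), $e$ is the $z$-block of $P(\bar h-\uo)$. So \eqref{eq:w3} and \eqref{eq:slot} give
\begin{equation}\label{eq:e}
\norm e_{L^2}\le K\sqrt n/T+\nu_n,\qquad\norm{\E e}\le\psi_n,\qquad\E f(\bar y)\le\fopt+\psi_n,\qquad\E g_j(\bar y)\le\uo_j+\psi_n .
\end{equation}
For $p=1$, Lipschitz continuity now gives both bounds.

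Let $p>1$. If $j\in\set J_0$, Lipschitz continuity gives $\E g_j(\bar x)\le-n^{-1/2}+K\sqrt n/T+\psi_n$. This is at most $\psi_n$ once $T\ge K_0n$.

It remains to treat a function $F$ equal to $f$, or to $g_j$ with $j\notin\set J_0$. Let $y^\circ$ minimize $\set L(y)=f(y)+(w^\circ)\tr g(y)-(z^\circ)\tr y$ over $\set Y$, and define the convex function
\[
B_F(y)=F(y)-F(y^\circ)-\nabla F(y^\circ)\tr(y-y^\circ)\ge0 .
\]
For $y\in\set Y$, optimality gives $\nabla\set L(y^\circ)\tr(y-y^\circ)\ge0$. Hence $B_f+\sum_jw_j^\circ B_{g_j}\le\set L-\set L(y^\circ)$ on $\set Y$, and Lemma \ref{lem:slice}(iv) gives $B_F\le K[\set L-\set L(y^\circ)]$ there. Since $w^\circ\ge0$ and $v(t)\ge g(y(t))$,
\[
\set L(y(t))-\set L(y^\circ)\le f(y(t))+(\lo)\tr h(t)-d_{\omega(t)}(\lo).
\]
Taking expectations, and using \eqref{eq:w1} and convexity, gives $\E B_F(\bar y)\le\psi_n$.

Choose $r>0$ so that the smoothness assumption covers all points within distance $r$ of $\set Y$. If $\norm e\le r$, the H\"older condition gives $B_F(\bar y+e)+B_F(\bar y-e)-2B_F(\bar y)\le K\norm e^p$. Dropping the nonnegative second term leaves
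\[
B_F(\bar x)\le2B_F(\bar y)+K\norm e^p .
\]
This also holds if $\norm e>r$, because $B_F$ is bounded on $\set Y$. It follows that
\[
F(\bar x)-F(\bar y)=\nabla F(y^\circ)\tr e+B_F(\bar x)-B_F(\bar y)\le\nabla F(y^\circ)\tr e+B_F(\bar y)+K\norm e^p .
\]
The point $y^\circ$ is fixed by the conditioning. Taking expectations and using \eqref{eq:e} with $p\le2$ proves both bounds.

Finally, choose $n$ as in Theorem \ref{thm:mean} and $\tau=\lceil K\max\{n,\sqrt n\,\epsilon^{-1/p}\}\rceil$.
\end{IEEEproof}

The gain over \cite{SN} comes from treating the mean of $\bar x-\bar y$ separately from its size. For $\gamma=2$, and $n$ and $T$ of order $1/\epsilon$, this vector has size $O(\sqrt\epsilon)$ but mean $O(\epsilon)$. The mean criterion sees only the mean, and a smooth function sees only the mean and the squared size. In the one case $\gamma=p=1$ with a unique multiplier, Theorem \ref{thm:real} is weaker than \cite{SN} by a factor $\log^2(1/\epsilon)$.

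When the multiplier $\lambda^\ast=(w^\ast,z^\ast)$ is unique, the proof of Lemma \ref{lem:slice} has $\set D=\{0\}$ and $P=\Id$. The constants in both theorems then depend only on $f$, $g$, $\set Y$, $p$, $\gamma$, $L$, an upper bound on $\norm{\lambda^\ast}$, and a lower bound on the positive entries of $w^\ast$. In particular, they are uniform over the problems used in Theorem \ref{thm:learn} below.

\section{Lower Bounds on Convergence Time}\label{sec:lower}
All examples have $\Omega=\{-1,1\}$, $J=1$, and $\set Y=[-3,3]^I$. Each satisfies Assumption \ref{as:basic} by inspection. Assumption \ref{as:growth} is checked with the next lemma.

\begin{lemma}\label{lem:test}
Let $\gamma>1$, $A>0$, and $\lambda^\ast\in\R^m$. Suppose that for each $u$ with $\norm u\le1/4$, some randomized auxiliary decision has
\[
\E h=u,\qquad\E f(y)\le\fopt-(\lambda^\ast)\tr u+A\norm u^q .
\]
Then $\Lambda=\{\lambda^\ast\}$, and \eqref{eq:growth} holds with $L$ depending only on $A$ and $\gamma$. If the last term is absent, the conclusion holds with $\gamma=1$.
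\end{lemma}
\begin{IEEEproof}
The hypothesis gives $d(\lambda)\le\fopt+(\lambda-\lambda^\ast)\tr u+A\norm u^q$. Put $s=\norm{\lambda-\lambda^\ast}$. Take $u$ opposite to $\lambda-\lambda^\ast$, with length $\min\{1/4,(s/(2A))^{\gamma-1}\}$, or length $1/4$ if the last term is absent. Then $\fopt-d(\lambda)\ge s\norm u/2$. Since $\Lambda$ is nonempty, both claims follow.
\end{IEEEproof}

\subsection{Time needed to learn}
The first bound uses Le Cam's two-point method \cite{Tsybakov}. A reduction from scheduling to Bernoulli estimation appears earlier in \cite{NeelyConverse}.

\begin{theorem}\label{thm:learn}
Fix $\gamma>1$. For every small $\epsilon$ there are two problems that differ only in $\pi$ and have the following properties. The functions $f$ and $g$ are linear, the multiplier is unique, and \eqref{eq:growth} holds with $L$ independent of $\epsilon$. Any causal policy with convergence time $\tau$ on both problems, under either criterion, has $\tau\ge(20\epsilon)^{-2/q}/12$.
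\end{theorem}
\begin{IEEEproof}
Let $\delta=(20\epsilon)^{1/q}\le1/4$, $\beta=\delta^{q-1}/2$, and $\varphi(s)=\beta\max\{|s|-\delta/2,0\}$. Take
\[
\set X_\omega=\{(\omega-s,\varphi(s)):|s|\le1\},\qquad f(x)=x_2-x_1,\qquad g(x)=x_1,
\]
and let $\theta=\E\omega$ be $\delta$ or $-\delta$. Since $\beta\le1/2$, we have $\fopt=\min_{\theta\le s\le1}[\varphi(s)+s-\theta]=\varphi(\theta)$. Define $B_\theta(s)=\varphi(s)-\varphi(\theta)-\varphi'(\theta)(s-\theta)\ge0$. This function vanishes for $|s-\theta|\le\delta/2$ and is always at most $2\beta|s-\theta|$. Hence $B_\theta(s)\le2^{q-1}|s-\theta|^q$.

Given $u=(u_0,u_1,u_2)$, choose $s=\theta-u_0-u_1$, $y=(u_0,\varphi(s)-u_2)$, and $v=u_0$. Then $\E h=u$ and $f(y)=\fopt-(\lambda^\ast)\tr u+B_\theta(s)$, where $\lambda^\ast=(1+\varphi'(\theta),\varphi'(\theta),1)$. So Lemma \ref{lem:test} applies with $A=2^{3q/2-1}$, and $w^\ast\in[1/2,3/2]$.

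Let $s(t)$ be the choice of the policy in slot $t$. Let $\bar B_\theta$ be the average of $B_\theta(s(t))$ over $\tau\le t<2\tau$. With $\bar x=\bar x(\tau,\tau)$, criterion \eqref{eq:mean} gives
\[
\E_\theta\bar B_\theta=f(\E_\theta\bar x)-\fopt+w^\ast g(\E_\theta\bar x)\le5\epsilon/2 .
\]
On the other hand, $B_\delta(s)+B_{-\delta}(s)=2\varphi(s)+\beta\delta\ge10\epsilon$ for every $s$. Let $\mathrm{TV}$ be the total variation distance between the two laws of the first $2\tau$ states. Then
\[
5\epsilon\ge\E_\delta\bar B_\delta+\E_{-\delta}\bar B_{-\delta}\ge10\epsilon\,(1-\mathrm{TV}).
\]
The relative entropy per slot is $\delta\log\frac{1+\delta}{1-\delta}\le3\delta^2$. Pinsker's inequality now gives $1/4\le\mathrm{TV}^2\le3\tau\delta^2$.
\end{IEEEproof}

\subsection{Time needed to average}
The remaining bounds hold even for policies that know $\pi$ and all future states. The states are fair signs. A sum $Y_k$ of $k$ of them satisfies, by H\"older's inequality,
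\begin{equation}\label{eq:walk}
\E|Y_k|\ge(\E Y_k^2)^{3/2}(\E Y_k^4)^{-1/2}\ge\sqrt{k/3}.
\end{equation}
The next argument is a finite-window counterpart of the square-root tradeoff of Berry and Gallager \cite{BerryGallager}.

\begin{theorem}\label{thm:control}
Fix $p\in[1,2]$ and $\gamma\ge1$ with $1/q\le1/p$. There is a problem with smoothness $p$, growth order $\gamma$, and a unique multiplier, on which every policy has convergence time $\Omega(\epsilon^{-1/p-1/q})$ under \eqref{eq:real}.
\end{theorem}
\begin{IEEEproof}
For $\gamma>1$, take
\[
\set X_\omega=\{(\omega-s,|s|^q):|s|\le1\},\qquad f(x)=|x_1|^p+x_2,\qquad g\equiv-1 .
\]
Here $\fopt=0$. The decision $s=-u_1$, $y=(0,|u_1|^q-u_2)$, $v=u_0$ verifies the hypothesis of Lemma \ref{lem:test} with $\lambda^\ast=(0,0,1)$ and $A=1$.

Let $1\le k\le\tau$. Criterion \eqref{eq:real} on the window $[2\tau,4\tau)$ gives $\sum_t\E|s(t)|^q\le2\tau\epsilon$. This window contains at least $\tau/k$ disjoint blocks of $k$ consecutive slots. On one of them $\sum_t\E|s(t)|^q\le2k\epsilon$, and hence $\sum_t\E|s(t)|\le k(2\epsilon)^{1/q}$.

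That block is the difference of two windows that start at $\tau$ and have lengths in $[\tau,3\tau]$. On each of them $\E|\bar x_1|\le\epsilon^{1/p}$. So the sum of $x_1(t)=\omega(t)-s(t)$ over the block has expected absolute value at most $6\tau\epsilon^{1/p}$. By \eqref{eq:walk},
\[
\sqrt{k/3}\le k(2\epsilon)^{1/q}+6\tau\epsilon^{1/p}.
\]
For small $\epsilon$, choose $k=\min\{\tau,\lfloor(2\epsilon)^{-2/q}/12\rfloor\}$. Then $6\tau\epsilon^{1/p}\ge\sqrt{k/12}$. If $k=\tau$, this gives $\tau=\Omega(\epsilon^{-2/p})$, which suffices because $1/q\le1/p$. Otherwise it gives $\tau=\Omega(\epsilon^{-1/p-1/q})$.

For $\gamma=1$, take $\set X_\omega=\{\omega-\frac12,\omega+\frac12\}$, $f(x)=|x|^p$, and $g\equiv-1$. Lemma \ref{lem:test} applies with $\lambda^\ast=0$, using $y=0$, $v=u_0$, and $\E x=u_1$. The value $x(2\tau)$ has magnitude at least $1/2$ and is the difference of two window sums of lengths $\tau+1$ and $\tau$. Hence $1/2\le3\tau\epsilon^{1/p}$.
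\end{IEEEproof}

Theorem \ref{thm:learn} matches Theorem \ref{thm:mean}, and it matches Theorem \ref{thm:real} when $q\le p$. Theorem \ref{thm:control} covers $q\ge p$. This establishes \eqref{eq:rates}. With $p=1$, it also shows that the exponents $1$ and $1.5$ of \cite{SN} are optimal for non-smooth functions under the realized criterion.

\subsection{Problems that are not regular}
The last example is the familiar gap between static and hindsight optima \cite{VeraBanerjee}, written in the present model.

\begin{theorem}\label{thm:irregular}
There is a problem with $\gamma=p=1$ that is not regular, on which every policy has convergence time at least $1/(12\epsilon^2)$ under \eqref{eq:real}.
\end{theorem}
\begin{IEEEproof}
Take $\set X_\omega=\{\omega,\omega+1\}$, $f(x)=x^+$, and $g\equiv-1$. Then $\fopt=0$, and $d(w,z)=-w-4z^--3(z-1)^+$ for $w\ge0$. So $\Lambda=\{0\}\times[0,1]$ and $\gamma=1$. Since $x(t)\ge\omega(t)$, symmetry and \eqref{eq:walk} give $\E f(\bar x(\tau,\tau))\ge\E|Y_\tau|/(2\tau)\ge(12\tau)^{-1/2}$.
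\end{IEEEproof}

\section{Conclusion}
The optimal convergence time of time-average stochastic optimization is governed by the growth of the dual function and, for realized averages, by the smoothness of the objective and constraints. Uniqueness of the multiplier can be dropped under the mean criterion and for smooth problems, but not for all non-smooth problems under the realized criterion.

These rates are attained by Algorithm \ref{alg:main}, and no claim is made that drift-plus-penalty itself attains them. The algorithm needs more computation: one Slice step and $O(n^{1/4})$ empirical dual problems per frame, all assumed here to be solved exactly. The best logarithmic factors for $\gamma=1$ remain open.

\section*{Appendix}
\begin{IEEEproof}[Proof of Lemma \ref{lem:conc}]
The following maximal inequality is used \cite[Corollary 19.35]{vdV}. Suppose that a class of functions is bounded by $G$ and can be covered, for each $s>0$, by $N(s)$ brackets of $L^2(\pi)$-width at most $s$. Then the expected supremum over the class of the absolute difference between the $k$-sample mean and the true mean is at most a universal constant times $k^{-1/2}\int_0^G\sqrt{1+\log N(s)}\,ds$.

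For a unit vector $e$ and $r>0$, let $F_{e,r}(\omega)=[d_\omega(\lambda'+re)-d_\omega(\lambda')]/r$. Then $\zeta(\hat d,\lambda')$ is the supremum above for this class. Each $F_{e,r}$ is bounded by $G$ and is $G$-Lipschitz in $e$. By concavity it is continuous and non-increasing in $r$, so it extends continuously to $r\in[0,\infty]$.

Fix $\delta\in(0,1]$ and a $\delta$-net of the unit sphere with at most $(3/\delta)^m$ points. For each net point $e$, split $[0,\infty]$ into at most $3/\delta$ intervals $[r,r']$ with $\E F_{e,r}-\E F_{e,r'}\le G\delta$. The brackets $[F_{e,r'}-G\delta,\ F_{e,r}+G\delta]$ cover the class. Each has pointwise width at most $4G$ and mean width at most $3G\delta$, so its $L^2$-width is at most $G\sqrt{12\delta}$.

Thus $N(s)\le(36G^2/s^2)^{m+1}$ for $s\le G$, and $\E\zeta\le Kk^{-1/2}$. Changing one state changes $\zeta$ by at most $2G/k$. The bounded differences inequality \cite[Theorem 6.2]{BLM} then gives $\Prb[\zeta>\E\zeta+s]\le\exp(-ks^2/(2G^2))$.
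\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:slice}]
Fix $\lambda'\in\Lambda$, and let $D$ be the diameter of $\Lambda$. By Lemma \ref{lem:conc}, $\zeta=\zeta(\hat d,\lambda')\le n^{-3/8}$ with probability at least $1-\nu_n$. Assume this event, and take $n$ so large that $\zeta\le L/2$ and $\zeta(1+2D)\le n^{-1/4}$.

\emph{Step 1: the set $\hat\Lambda$.} Lemma \ref{lem:extend} gives $\norm{\lambda-\lambda'}\le D+1+[\fopt-d(\lambda)]/L$ for every $\lambda$. Therefore
\[
\hat d(\lambda)-\hat d(\lambda')\le-\tfrac12[\fopt-d(\lambda)]+\zeta(1+D).
\]
For $\lambda\in\Lambda$, the left side is at least $-\zeta D$. So $\Lambda\subseteq\hat\Lambda$. For $\lambda\in\hat\Lambda$, the left side is at least $-n^{-1/4}$, so $\fopt-d(\lambda)\le4n^{-1/4}$. Hence every point of $\hat\Lambda$ is within $K\delta_n^2$ of $\Lambda$, where $\delta_n=n^{-1/(8\gamma)}$.

\emph{Step 2: the moments.} Let $X$ be a standard Gaussian vector, with projections $\hat X$ onto $\hat\Lambda$ and $X^\ast$ onto $\Lambda$. Since $X^\ast\in\hat\Lambda$,
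\[
\norm{\hat X-X^\ast}^2\le\dist(X,\Lambda)^2-\dist(X,\hat\Lambda)^2\le K\delta_n^2\dist(X,\Lambda).
\]
Both projections are bounded. So the mean $a^\ast$ and covariance $\Sigma^\ast$ of $X^\ast$ satisfy $\norm{a-a^\ast}+\norm{\Sigma-\Sigma^\ast}\le K\delta_n$. The law of $X^\ast$ has support exactly $\Lambda$. Hence $a^\ast$ is in the relative interior of $\Lambda$, and $\ker\Sigma^\ast=\set D^\perp$.

\emph{Step 3: the projectors.} Suppose that $A^\ast$ is a fixed positive semidefinite matrix, and that $A$ is symmetric with $\norm{A-A^\ast}\le K\delta_n$. The threshold $1/\log n$ tends to zero, and $\delta_n=o(1/\log n)$. So for large $n$, Weyl's inequality shows that $\Low(A)$ has rank $\dim\ker A^\ast$. By the Davis--Kahan theorem \cite{DavisKahan}, it is within $K\delta_n$ of the projector onto $\ker A^\ast$.

Let $\set D_w$ be the image of $\set D$ under $(w,z)\mapsto w$, and let $\set D_0=\{z:(0,z)\in\set D\}$. Then $\ker\Sigma^\ast_{ww}=\set D_w^\perp$ and $\ker(\Id-P_{\set D})_{zz}=\set D_0$. Apply the previous paragraph to $\Sigma$, to $\Sigma_{ww}$, and to $R_{zz}$. It follows that $P$ is within $K\delta_n$ of the projector $P^\ast$ onto
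\[
\set N^\ast=\set D_w^\perp\times\set D_0^\perp .
\]
In a regular problem $\set D_0=\{0\}$, since $a^\ast+(0,z)\in\Lambda$ for all small $z\in\set D_0$. Then $\Low(R_{zz})$ has rank zero, which proves (v).

\emph{Step 4: the intersection.} If $(w,z)\in\set N^\ast\cap\set D$, then $w\in\set D_w\cap\set D_w^\perp=\{0\}$, and then $z\in\set D_0\cap\set D_0^\perp=\{0\}$. Also $\dim\set D=\dim\set D_w+\dim\set D_0$. So $\R^m=\set N^\ast\oplus\set D$. Consequently the inequalities
\begin{equation}\label{eq:trans}
\norm e\le K(\norm{Pe}+\norm{P_{\set D}e}),\qquad\norm e\le K(\norm{e-Pe}+\norm{e-P_{\set D}e})
\end{equation}
hold for all $e$ with $P^\ast$ in place of $P$. For large $n$ they hold for $P$ itself, after $K$ is doubled. The first one is (iii).

Together, the inequalities \eqref{eq:trans} give $\R^m=\set N\oplus\set D$. So $\set A$ meets $a^\ast+\set D$ in exactly one point $\lo$. For $\lambda\in\set A$, the second inequality with $e=\lambda-\lo$ gives
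\begin{equation}\label{eq:angle}
\norm{\lambda-\lo}\le K\dist(\lambda,a^\ast+\set D)\le K\dist(\lambda,\Lambda).
\end{equation}
Taking $\lambda=a$ shows that $\lo$ is within $K\delta_n$ of both $a$ and $a^\ast$. Since $a^\ast$ is relatively interior to $\Lambda$, this proves (i). On $\set A_1$ we have $\dist(\lambda,\Lambda)\le3/2$, so \eqref{eq:angle} and Lemma \ref{lem:extend} prove (ii).

Finally, $w_j\ge0$ on $\Lambda$, so $a_j^\ast=0$ exactly when $w_j$ vanishes throughout $\Lambda$. In that case $a_j\le K\delta_n\le1/\log n$. Otherwise both $a_j$ and $w_j^\circ$ exceed $a_j^\ast/2>1/\log n$ for large $n$. This proves (iv).
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{SNO} M. J. Neely, \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.
\bibitem{SN} S. Supittayapornpong and M. J. Neely, ``Time-average stochastic optimization with non-convex decision set and its convergence,'' arXiv:1412.4509, 2014.
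\bibitem{NeelyConv} M. J. Neely, ``A simple convergence time analysis of drift-plus-penalty for stochastic optimization and convex programs,'' arXiv:1412.0791, 2014.
\bibitem{HuangNeely} L. Huang and M. J. Neely, ``Delay reduction via Lagrange multipliers in stochastic network optimization,'' \emph{IEEE Trans. Automatic Control}, vol. 56, 2011.
\bibitem{NeelyEnergy} M. J. Neely, ``Energy-aware wireless scheduling with near optimal backlog and convergence time tradeoffs,'' arXiv:1411.4740, 2014.
\bibitem{NeelyFW} M. J. Neely, ``Optimal convergence and adaptation for utility optimal opportunistic scheduling,'' arXiv:1710.01342, 2017.
\bibitem{NeelyConverse} M. J. Neely, ``A converse result on convergence time for opportunistic wireless scheduling,'' arXiv:2001.01031, 2020.
\bibitem{WeiNeely} X. Wei and M. J. Neely, ``Primal-dual Frank-Wolfe for constrained stochastic programs with convex and non-convex objectives,'' arXiv:1806.00709, 2018.
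\bibitem{LiYe} X. Li and Y. Ye, ``Online linear programming: Dual convergence, new algorithms, and regret bounds,'' \emph{Operations Research}, vol. 70, 2022.
\bibitem{Bray} R. L. Bray, ``Logarithmic regret in multisecretary and online linear programs with continuous valuations,'' \emph{Operations Research}, 2025.
\bibitem{Ma} W. Ma, Y. Cao, D. H. K. Tsang, and D. Xia, ``Optimal regularized online allocation by adaptive re-solving,'' arXiv:2209.00399, 2022.
\bibitem{Lyu} J. Lyu, ``Resource-adaptive stochastic gradient descent for online linear programming without re-solving,'' arXiv:2609.28263, 2026.
\bibitem{Gao} W. Gao, D. Ge, C. Sun, C. Xue, and Y. Ye, ``Beyond $O(\sqrt T)$ regret: Decoupling learning and decision-making in online linear programming,'' arXiv:2501.02761, 2025.
\bibitem{VeraBanerjee} A. Vera and S. Banerjee, ``The Bayesian prophet: A low-regret framework for online decision making,'' arXiv:1901.05028, 2019.
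\bibitem{Zhang} J. Zhang, ``Online resource allocation with continuous random consumption: Regret under degeneracy,'' arXiv:2607.02196, 2026.
\bibitem{HuangLiuHao} L. Huang, X. Liu, and X. Hao, ``The power of online learning in stochastic network optimization,'' arXiv:1404.1592, 2014.
\bibitem{CCG} N. Cesa-Bianchi, A. Conconi, and C. Gentile, ``On the generalization ability of on-line learning algorithms,'' \emph{IEEE Trans. Information Theory}, vol. 50, 2004.
\bibitem{RheeGlynn} C.-H. Rhee and P. W. Glynn, ``Unbiased estimation with square root convergence for SDE models,'' \emph{Operations Research}, vol. 63, 2015.
\bibitem{Hoffman} A. J. Hoffman, ``On approximate solutions of systems of linear inequalities,'' \emph{J. Research of the National Bureau of Standards}, vol. 49, 1952.
\bibitem{Tsybakov} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{BerryGallager} R. A. Berry and R. G. Gallager, ``Communication over fading channels with delay constraints,'' \emph{IEEE Trans. Information Theory}, vol. 48, 2002.
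\bibitem{vdV} A. W. van der Vaart, \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{DavisKahan} C. Davis and W. M. Kahan, ``The rotation of eigenvectors by a perturbation. III,'' \emph{SIAM J. Numerical Analysis}, vol. 7, 1970.
\end{thebibliography}

\end{document}
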